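# A boundedness criterion for the convergence of the multiplicative multisplitting method for linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Li proved that the multiplicative multisplitting method solves a linear complementarity problem with an $H_+$-matrix when a nonnegative majorant of each sweep is a contraction. We replace both hypotheses by one: an associated switched linear recursion has bounded solutions for bounded inputs. We assume that the local matrices stay in a compact set of $P$-matrices and that each sweep gives every unknown a fixed minimum weight. The method then converges linearly, at a rate independent of the right-hand side, the obstacle and the initial vector, and it is stable under errors in the subproblems. The sweep need not be a contraction in any norm, and no energy is required. For a finite family of splittings, used in arbitrary order and on arbitrary index subsets, the condition is also necessary for this conclusion and has a finite certificate.

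## 1. Introduction

Given $A\in\mathbb R^{n\times n}$, $F\in\mathbb R^n$ and an obstacle $\phi\in(\mathbb R\cup\{-\infty\})^n$, the linear complementarity problem (LCP) asks for $x\in\mathbb R^n$ with
$$\min\{x-\phi,\;Ax-F\}=0, \tag{1.1}$$
where the minimum is taken componentwise. When every $\phi_j$ is $-\infty$, this is the linear system $Ax=F$. Applications and classical splitting methods are described in [1].

Multisplitting methods for (1.1) go back to Machida, Fukushima and Ibaraki [2] and to Bai [3]. Yang and Li [4] introduced a multiplicative version, modelled on the Schwarz iteration of Benzi, Frommer, Nabben and Szyld [5]. Each step solves a local LCP and applies a diagonal weight to the correction. Their main theorem [4, Theorem 3.4] gives convergence when $A$ and the local matrices are $H_+$-matrices and a product of nonnegative majorants is a contraction.

Convergence proofs for such methods mostly rest on a contraction, or on an energy when $A$ is symmetric; see [6] and the recent review [7]. For instance, [8] treats projected sweeps that contract a weighted maximum norm, including an example outside the $H_+$ class, and treats symmetric positive definite matrices separately. For single updates in varying order, Bayer, Kozics and Szőke [9] treat matrices that can be scaled to be symmetric or diagonally dominant. There are other algorithms that converge for every $P$-matrix [10], but the Gauss–Seidel and Schwarz methods do not.

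The aim of this paper is to derive convergence from a property of a linear recursion that requires neither a contraction nor an energy. We call a multisplitting *stable* if this recursion stays bounded under bounded inputs. Under a compactness and covering assumption (A), we prove the following.

* A stable multisplitting converges linearly, uniformly in the data, and tolerates errors in the subproblems (Theorem 3.6).
* The multisplittings of Yang and Li are stable. Stability is preserved by small perturbations and by block diagonally dominant coupling (Section 4). It can hold when the sweep is expansive in every norm (Example 5.3).
* For a finite family of splittings, used in any order and on any index subsets, stability with a common bound is necessary as well as sufficient for a common error estimate (Theorem 5.1). In that setting, the estimate holds for all obstacles as soon as it holds without one.

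Compactness is automatic for finitely many splittings, but it is not assumed in [4, Theorem 3.4], so we recover that theorem only under this assumption. We do not claim necessity for one fixed order. Our constants may deteriorate quickly with $n$.

Two older ideas lie behind the paper. For linear systems, the deduction of decay from boundedness under inputs goes back to Perron [11], and we use the classical device of multiplying a trajectory by a slowly growing factor. For the Skorokhod problem, Dupuis and Ishii [12], Dupuis and Ramanan [13], and Krejčí and Vladimirov [14] control constrained dynamics through invariant sets and norms for linear projections. The related theory of convergent matrix products [15] does not suffice here, because weighted steps can have nonconvergent products even for $M$-matrices (Remark 5.4). Our main new step is Lemma 3.5, which introduces the obstacles one at a time.

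Section 2 gives the notation and the algorithm. Section 3 proves the general convergence theorem. Section 4 applies it to several classes of splittings, and Section 5 gives the necessary and sufficient condition.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the maximum norm. For $J\subseteq[n]$, let $\mathbb R^J$ be the space of vectors supported on $J$, and $\Pi_J$ the coordinate projection onto it. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{jj}|$ and off-diagonal entries $-|a_{jl}|$. We call $A$ an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is a nonsingular $M$-matrix.

A $P$-matrix is a matrix with positive principal minors. For a $P$-matrix $B$, let $B^{[J]}$ be the $n\times n$ matrix equal to $(B_{JJ})^{-1}$ on $J\times J$ and zero elsewhere. In particular $B^{[\emptyset]}=0$.

We often use the monotonicity of complementarity:
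$$\min\{y_j-\phi_j,g_j\}=\min\{y'_j-\phi_j,g'_j\}=0\quad\Longrightarrow\quad (y_j-y_j')(g_j-g_j')\le0. \tag{2.1}$$

**Lemma 2.1** ([1]). *A matrix $B$ is a $P$-matrix if and only if $\max_j s_j(Bs)_j>0$ for every $s\ne0$. In that case the LCP with matrix $B$ has exactly one solution for all $F$ and $\phi$.*

Components with $\phi_j=-\infty$ are covered by eliminating them, since Schur complements of $P$-matrices are $P$-matrices. The next lemma uses the standard replacement of complementarity by an unknown diagonal matrix; compare [16].

**Lemma 2.2.** *Let $B$ be a $P$-matrix and suppose that $s_j(Bs-r)_j\le0$ for all $j$. Then $s$ is a convex combination of the vectors $B^{[J]}r$, $J\subseteq[n]$. In particular, $\|s\|\le\max_J\|B^{[J]}\|\,\|r\|$.*

**Proof.** We may assume that the support $K$ of $s$ is nonempty. Then $(B_{KK}+\Lambda)s_K=r_K$ for a diagonal matrix $\Lambda\ge0$. Apply the expansion
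$$\det(M+\Lambda)=\sum_{J\subseteq K}\det M_{JJ}\prod_{j\in K\setminus J}\Lambda_{jj}$$
to $M=B_{KK}+ab^T$ with arbitrary vectors $a,b$, and use $\det(X+ab^T)=(1+b^TX^{-1}a)\det X$. This gives
$$(B_{KK}+\Lambda)^{-1}=\sum_{J\subseteq K}\frac{\det B_{JJ}\prod_{j\in K\setminus J}\Lambda_{jj}}{\det(B_{KK}+\Lambda)}\,(B^{[J]})_{KK}.$$
The coefficients are nonnegative and sum to one. $\square$

A multisplitting consists of splittings $A=B_{k,i}-C_{k,i}$ and diagonal weights $0\le E_{k,i}\le I$, for $k\ge0$ and $1\le i\le m_k$.

**Algorithm 1** (Multiplicative multisplitting method).

*Step 1.* Choose any $x^0\in\mathbb R^n$ and put $k=0$.

*Step 2.* Put $z=x^k$. For $i=1,\dots,m_k$, find $d$ with
$$\min\{z+d-\phi,\;B_{k,i}d+Az-F-f^{k,i}\}=0,$$
and replace $z$ by $z+E_{k,i}d$.

*Step 3.* Put $x^{k+1}=z$, increase $k$ by one and return to Step 2.

The vectors $f^{k,i}$ model inexact solution of the subproblems. The method of [4] is the case $f^{k,i}=0$, $m_k=m$. One pass through Step 2 is called a *sweep*. Our basic assumption is:

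**(A)** The matrices $B_{k,i}$ belong to a compact set $\mathcal B$ of $P$-matrices, and there is $\delta>0$ with $\sum_iE_{k,i}\ge\delta I$ for every $k$.

Under (A), the matrices $B_{k,i}^{[J]}$ are uniformly bounded. We number the individual steps consecutively by $t=0,1,\dots$, so that $z^{t+1}=z^t+E_td^t$, and put
$$\omega_j^t=(E_t)_{jj},\qquad y^t=z^t+d^t,\qquad g^t=B_td^t+Az^t-F-f^t.$$
Thus $\min\{y^t-\phi,g^t\}=0$. If $z^t\ge\phi$, then $z^{t+1}\ge\phi$ and
$$d_j^tg_j^t\le0\quad\text{for all }j, \tag{2.2}$$
because $g_j^t>0$ forces $y_j^t=\phi_j\le z_j^t$.

## 3. Convergence of the multiplicative multisplitting method

Fix a set $Z\subseteq[n]$. Given sets $J_t\subseteq[n]$ and inputs $r^t,p^t\in\mathbb R^n$, consider the linear recursion $u^{t+1}=u^t+E_ts^t$, where $s^t$ is determined by
$$\begin{aligned}(B_ts^t+Au^t)_j&=r_j^t, &&j\in J_t,\\ s_j^t&=0, &&j\notin J_t\cup Z,\\ u_j^t+s_j^t&=p_j^t, &&j\in Z\setminus J_t.\end{aligned} \tag{3.1}$$
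The local equations are solved on $J_t$. Each remaining unknown is left alone or, if it lies in $Z$, moved towards an input value. Explicitly,
$$s^t=\Pi_Z(p^t-u^t)+B_t^{[J_t]}\bigl(r^t-Au^t-B_t\Pi_Z(p^t-u^t)\bigr). \tag{3.2}$$

**Definition 3.1.** The multisplitting is *stable* if there are $Z\subseteq[n]$ and $\beta<\infty$ with the following property. For every starting step $a$, all sets $J_t$ and all inputs with $\|r^t\|,\|p^t\|\le1$, the solution with $u^a=0$ satisfies $\|u^t\|\le\beta$ for all $t\ge a$.

In the rest of this section the multisplitting is stable and satisfies (A). Constants, including those in $O(\cdot)$, depend only on $A,\mathcal B,\delta,\beta$ unless stated otherwise.

**Lemma 3.2.** *Let $u^a=0$ and $u^{t+1}=u^t+E_ts^t$ for $a\le t<b$. Suppose there are vectors $\xi^t,\eta^t$ such that $\xi_j^t\eta_j^t\le0$ for all $j$, and*
$$\|B_ts^t+Au^t-\eta^t\|\le R,\qquad s_j^t=\xi_j^t\ \ (j\notin Z),\qquad |u_j^t+s_j^t-\xi_j^t|\le R\ \ (j\in Z).$$
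*Then $\|u^b\|\le\beta R$.*

**Proof.** Put $r^t=B_ts^t+Au^t-\eta^t$ and $p^t=\Pi_Z(u^t+s^t-\xi^t)$. Then $s^t=\xi^t+\Pi_Z(p^t-u^t)$ and
$$\eta^t=B_t\xi^t-\bigl(r^t-Au^t-B_t\Pi_Z(p^t-u^t)\bigr).$$
By Lemma 2.2, $s^t$ is a convex combination of the right-hand sides of (3.2) over all choices of $J_t$. For fixed inputs these are affine in $u^t$. By induction, $u^b$ is a convex combination of end points of solutions of (3.1) that start from zero and have inputs $r^t,p^t$. Each of these has norm at most $\beta R$. $\square$

We apply this lemma to sequences multiplied by growing counters, defined as follows. Suppose that certain pairs $(t,j)$ have been declared *admissible*. A *round* is an interval of steps in which, for every $j$, the weights $\omega_j^t$ of the admissible pairs sum to at least one.

Given $L$ consecutive rounds covering $a\le t<b$, choose $\theta_j^t\in[0,1]$, equal to zero for inadmissible pairs, so that $\sum_t\theta_j^t\omega_j^t=1$ over each round. Put
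$$\lambda_j^a=0,\qquad\lambda_j^{t+1}=\lambda_j^t+\theta_j^t\omega_j^t,$$
and let $\mu_t\in\{1,\dots,L\}$ be the number of the round containing step $t$. Then
$$|\lambda_j^t-\mu_t|\le1,\qquad|\lambda_j^{t+1}-\mu_t|\le1,\qquad\lambda_j^b=L. \tag{3.3}$$

**Lemma 3.3.** *$A$ is a $P$-matrix.*

**Proof.** Suppose that $x_j(Ax)_j\le0$ for all $j$. Declare all pairs admissible. By (A), there are $L$ consecutive rounds for every $L$. Take $s_j^t=\theta_j^tx_j$, so that $u_j^t=\lambda_j^tx_j$. Let $\eta^t=\mu_tAx$, and let $\xi_j^t$ equal $\mu_tx_j$ on $Z$ and $s_j^t$ elsewhere. By (3.3), Lemma 3.2 applies with $R=O(\|x\|)$. Thus $L\|x\|=O(\|x\|)$ for every $L$, and $x=0$. Now use Lemma 2.1. $\square$

Hence (1.1) has a unique solution $x^*$. Put $w^*=Ax^*-F\ge0$ and $e^t=z^t-x^*$. We have
$$g^t-w^*=B_td^t+Ae^t-f^t=B_t(y^t-x^*)-C_te^t-f^t. \tag{3.4}$$
Therefore (2.1) and Lemma 2.2 give
$$\|y^t-x^*\|+\|d^t\|+\|g^t-w^*\|=O(\|e^t\|+\|f^t\|). \tag{3.5}$$

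The next lemma bounds the error by a constant that does not involve $w^*$.

**Lemma 3.4.** *There is $c_1\ge1$ with the following property. If $\Delta>0$, $z^a\ge\phi$, $\|e^a\|\le\Delta$ and $\|f^t\|\le\Delta$ for $t\ge a$, then $\|e^t\|\le c_1\Delta$ for $t\ge a$.*

**Proof.** Let $M>1$ be a constant to be fixed below. Among the $n+1$ numbers $R=M^\nu\Delta$, $0\le\nu\le n$, choose one for which no component of $w^*$ lies in $(R,MR]$. Put $Q=\{l\notin Z:w_l^*>MR\}$. Then $x_l^*=\phi_l$ for $l\in Q$.

We prove by induction that $y_l^t=\phi_l$ for $l\in Q$ and $t\ge a$. Suppose this holds for $a\le t<b$. For these $t$ and $l$ we have $d_l^t=-e_l^t$ and $e_l^{t+1}=(1-\omega_l^t)e_l^t$. Put
$$s^t=(I-\Pi_Q)d^t,\qquad u^t=(I-\Pi_Q)(e^t-e^a).$$
Then $\|s^t-d^t\|\le\Delta$ for $t<b$, and $\|u^t-e^t\|\le\Delta$ for $t\le b$. Define
$$(\xi_j^t,\eta_j^t)=\begin{cases}(y_j^t-x_j^*,\ g_j^t-w_j^*),&j\in Z,\\ (0,\ g_j^t-w_j^*),&j\in Q,\\ (d_j^t,\ g_j^t),&\text{otherwise.}\end{cases}$$
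The products $\xi_j^t\eta_j^t$ are nonpositive by (2.1) and (2.2). In the third case $w_j^*\le R$, so (3.4) gives $B_ts^t+Au^t-\eta^t=O(R)$. On $Z$ we have $u_j^t+s_j^t-\xi_j^t=-e_j^a$.

Lemma 3.2 and (3.5) now give $\|e^b\|\le c'R$ and $\|g^b-w^*\|\le c'R$, with $c'\ge1$ independent of $M$. Fix $M=c'+1$. Then $g_l^b>0$, and hence $y_l^b=\phi_l$, for $l\in Q$. This completes the induction, and $c_1=c'M^n$ has the required property. $\square$

A *window* is a run of consecutive sweeps, with steps $a\le t<b$ and iterates $z^a,\dots,z^b$. An index $l$ is *$\sigma$-stuck* in a window if $\phi_l$ is finite and
$$0\le z_l^t-\phi_l\le\sigma\quad(a\le t\le b),\qquad\sum_{a\le t<b}\omega_l^t(y_l^t-\phi_l)\le\sigma.$$
This property passes to subwindows. We show that, in a long window, either the error becomes small or one more index becomes stuck.

**Lemma 3.5.** *For every $\tau>0$ and $Q\subseteq[n]\setminus Z$ there are an integer $h$ and a number $\sigma\in(0,1]$, depending only on $\tau,A,\mathcal B,\delta,\beta$, with the following property. Suppose that, in a window of $h$ sweeps,*

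1. *$z^t\ge\phi$, $\|e^t\|\le1$ and $\|f^t\|\le\sigma$ throughout;*
2. *every $l\in Q$ is $\sigma$-stuck;*
3. *$w_j^*\le1$ for $j\notin Z\cup Q$.*

*Then some iterate of the window satisfies $\|e^t\|\le\tau$.*

**Proof.** The property is preserved when $h$ increases or $\sigma$ decreases, so one pair $(h,\sigma)$ can serve finitely many sets. We use downward induction on $|Q|$. Let $h',\sigma'$ serve all larger sets; if there are none, take $h'=\sigma'=1$.

Put $S=Z\cup Q$. Let $\hat x$ solve (1.1) with $\phi_j$ replaced by $-\infty$ for $j\notin S$, and put $\hat w=A\hat x-F$. Then $\hat w\ge0$, and $\hat w$ vanishes outside $S$. Apply Lemma 2.2 to $A$ with $s=\hat x-x^*$ and $r=-(I-\Pi_S)w^*$. By hypothesis 3,
$$\|\hat x-x^*\|=O(1). \tag{3.6}$$

Next put $q=(\phi-\hat x)_+$. Then $\min\{\hat x+q-\phi,\hat w\}=0$, so Lemma 2.2 applies with $s=\hat x+q-x^*$ and $r=Aq$. It gives $\|\hat x-x^*\|=O(\|q\|)$. Since $\|q\|\le\|z-\hat x\|$ whenever $z\ge\phi$,
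$$\|z-x^*\|=O(\|z-\hat x\|)\qquad\text{for all }z\ge\phi. \tag{3.7}$$

Declare $(t,j)$ admissible if $j\in S$ or $g_j^t=0$. With integers $L$ and $N\ge1/\delta$ to be chosen, put
$$h=LN(N+h'),\qquad\sigma=\min\{\sigma',1/L\}.$$
Divide the window into $L$ parts of $N(N+h')$ sweeps each.

*Case 1: every part is a round.* Using the counters, define
$$s_j^t=\begin{cases}\lambda_j^{t+1}d_j^t+\theta_j^t(z_j^t-\hat x_j),&j\notin Q,\\ \mu_t(y_j^t-\phi_j)+\theta_j^t(\phi_j-\hat x_j),&j\in Q,\end{cases}$$
and let $u^a=0$, $u^{t+1}=u^t+E_ts^t$. For $j\notin Q$, induction on $t$ gives $u_j^t=\lambda_j^t(z_j^t-\hat x_j)$. For $j\in Q$, hypothesis 2 shows that the same identity holds with an error of at most $L\sigma\le1$.

By (3.5) and (3.6), both $d^t$ and $z^t-\hat x$ are $O(1)$. Hence (3.3) and $L\sigma\le1$ yield
$$s^t=\mu_td^t+O(1),\qquad u^t=\mu_t(z^t-\hat x)+O(1), \tag{3.8}$$
with constants independent of $L$ and $N$.

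Put $\eta^t=\mu_t(g^t-\hat w)$. Let $\xi_j^t$ equal $\mu_t(y_j^t-\hat x_j)$ on $Z$ and $s_j^t$ elsewhere. We have
$$g^t-\hat w=B_td^t+A(z^t-\hat x)-f^t,\qquad\mu_t\|f^t\|\le1.$$
So (3.8) gives the bounds required in Lemma 3.2 with $R=O(1)$. It remains to check that $\xi_j^t\eta_j^t\le0$.

* For $j\in Z$, this is (2.1).
* For $j\notin S$, it follows from $\hat w_j=0$, $d_j^tg_j^t\le0$ and $\theta_j^tg_j^t=0$.
* For $j\in Q$, complementarity gives
$$\begin{aligned}(y_j^t-\phi_j)(g_j^t-\hat w_j)&=-(y_j^t-\phi_j)\hat w_j\le0,\\(\phi_j-\hat x_j)(g_j^t-\hat w_j)&=(\phi_j-\hat x_j)g_j^t\le0.\end{aligned}$$

Thus $\|u^b\|=O(1)$. Since $\lambda_j^b=L$, we get $\|z^b-\hat x\|=O(1/L)$, and (3.7) gives $\|e^b\|=O(1/L)$. Fix $L$ so large that this bound is at most $\tau$.

*Case 2: in some part, an index $l$ has admissible weight less than one.* The total weight of $l$ in that part is at least $N\delta\ge1$, so some pair $(t,l)$ is inadmissible. Hence $l\notin S$. In particular, this case does not occur when $S=[n]$, which starts the induction.

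At every inadmissible pair, $g_l^t>0$ and $y_l^t=\phi_l$. By (3.5), $\phi_l=x_l^*+O(1)$. So there is a constant $c_2$ such that $y_l^t-\phi_l$ and $z_l^t-\phi_l$ lie in $[0,c_2]$ throughout the window.

Divide the part into $N$ blocks of $N+h'$ sweeps. In one block the admissible weight of $l$ is less than $1/N$, and over that block
$$\sum_t\omega_l^t(y_l^t-\phi_l)\le c_2/N.$$
Moreover,
$$z_l^{t+1}-\phi_l=(1-\omega_l^t)(z_l^t-\phi_l)+\omega_l^t(y_l^t-\phi_l).$$
By (A), during the last $h'$ sweeps of the block we therefore have
$$z_l^t-\phi_l\le c_2\bigl(\exp(-\delta N)+1/N\bigr).$$
Fix $N$ so large that the right-hand side is at most $\sigma'$. Then every index of $Q\cup\{l\}$ is $\sigma'$-stuck in these $h'$ sweeps, and the induction hypothesis applies. $\square$

**Theorem 3.6.** *Let the multisplitting be stable and satisfy* (A). *Then $A$ is a $P$-matrix. There are $c<\infty$ and $\gamma\in(0,1)$, depending only on $A,\mathcal B,\delta,\beta$, such that for all $F$, $\phi$, $x^0$ and every step $t$ of sweep $k$,*
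$$\|z^t-x^*\|\le c\Bigl(\gamma^k\|x^0-x^*\|+\sup_{\nu\ge0}\|f^\nu\|\Bigr). \tag{3.9}$$
*In particular, with exact subproblem solutions, Algorithm 1 converges linearly to the unique solution of* (1.1).

**Proof.** The first assertion is Lemma 3.3. Suppose first that $x^k\ge\phi$ and $\|x^k-x^*\|\le\Delta$, with $\Delta>0$. Suppose also that $\|f^t\|\le\sigma_0\Delta$ from sweep $k$ on, where $\sigma_0\le1$ is chosen below. By Lemma 3.4 and (3.5), there is $c_3\ge1$ such that, from then on,
$$\|e^t\|\le c_3\Delta,\qquad\|g^t-w^*\|\le c_3\Delta.$$
The algorithm is positively homogeneous in $(x^0,F,\phi,f)$, so we may normalize $c_3\Delta=1$.

Put $\tau=1/(2c_1c_3)$. Take $h,\sigma$ from Lemma 3.5, valid for all $Q$, and put $\sigma_0=\min\{\sigma,\tau\}$. Choose $h_0$ with $\exp(-\delta h_0)\le\min\{\sigma,1/4\}$.

Let $Q=\{l\notin Z:w_l^*>1\}$. For $l\in Q$ we have $g_l^t>0$ from sweep $k$ on, so $y_l^t=\phi_l=x_l^*$. After $h_0$ sweeps these indices are $\sigma$-stuck. Within another $h$ sweeps, Lemma 3.5 gives an iterate with error at most $\tau$. By Lemma 3.4, all later errors are at most $c_1\tau=\Delta/2$. With $\bar h=h_0+h$, we have proved that
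$$\|x^{k+\bar h}-x^*\|\le\tfrac12\max\Bigl\{\|x^k-x^*\|,\ \sigma_0^{-1}\sup_t\|f^t\|\Bigr\} \tag{3.10}$$
whenever $x^k\ge\phi$, where the supremum runs over the steps from sweep $k$ on.

Now let $x^0$ be arbitrary. Put
$$q^0=(\phi-x^0)_+,\qquad q^{t+1}=(I-E_t)q^t,\qquad\bar z^t=z^t+q^t.$$
Then $\bar z^t$ is a run of Algorithm 1 with $\bar z^0\ge\phi$, corrections $d^t-q^t$ and errors $f^t-C_tq^t$. From sweep $k$ on, $\|q^t\|\le\exp(-\delta k)\|e^0\|$.

Let $\varepsilon=\sup_t\|f^t\|$, and let $a_\nu$ be the norm of the error of this new run after $\nu\bar h$ sweeps. By (3.10),
$$a_{\nu+1}\le\tfrac12a_\nu+O(4^{-\nu}\|e^0\|+\varepsilon).$$
Hence $a_\nu=O(2^{-\nu}\|e^0\|+\varepsilon)$. Lemma 3.4 extends this bound to the intermediate steps. Subtracting $q^t$ gives (3.9) with $\gamma=2^{-1/\bar h}$. $\square$

## 4. Applications

We first recover the main theorem of [4]. The major-multisplittings defined there satisfy (4.1) below, since their majorizing pairs can only enlarge the nonnegative factors.

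**Theorem 4.1.** *Let $m_k=m$, and let the $B_{k,i}$ be $H_+$-matrices lying in a compact set of $P$-matrices. Suppose that, in a fixed weighted maximum norm $\|\cdot\|_*$,*
$$\Bigl\|\prod_{i=m}^{1}\bigl(I-E_{k,i}+E_{k,i}\langle B_{k,i}\rangle^{-1}|C_{k,i}|\bigr)\Bigr\|_*\le\gamma_0<1\qquad(k\ge0). \tag{4.1}$$
*Then* (A) *holds, and the multisplitting is stable with $Z=[n]$.*

**Proof.** The $j$th diagonal entry of the product is at least $1-\sum_i(E_{k,i})_{jj}$ and at most $\gamma_0$. So (A) holds with $\delta=1-\gamma_0$. For $Z=[n]$, formula (3.2) gives
$$u^{t+1}=(I-E_t+E_tB_t^{[J_t]}C_t)u^t+O(1).$$
These matrices are uniformly bounded. For an $H_+$-matrix, the standard comparison inequalities give $|B^{[J]}|\le\langle B\rangle^{[J]}\le\langle B\rangle^{-1}$. A full sweep therefore maps $u$ to a vector of norm at most $\gamma_0\|u\|_*+O(1)$. Since $m$ is fixed, all iterates are uniformly bounded. $\square$

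Stable multisplittings can be coupled. Partition $[n]$ into blocks $G_1,\dots,G_\ell$, and use subscripts $\alpha,\nu$ for the corresponding submatrices. The diagonal blocks of $B_t,C_t,E_t$ form a multisplitting of $A_{\alpha\alpha}$. If it is stable, let $\beta_\alpha$ bound both $\|u^t\|$ and $\|u^t+s^t\|$ in Definition 3.1. Under (A), such a bound exists by (3.2).

**Theorem 4.2.** *Assume* (A), *and let the multisplitting of each diagonal block be stable. Define $\Gamma_{\alpha\alpha}=0$ and*
$$\Gamma_{\alpha\nu}=\beta_\nu\sup_t\bigl(\|(B_t)_{\alpha\nu}\|+\|(C_t)_{\alpha\nu}\|\bigr)\qquad(\alpha\ne\nu).$$
*If the spectral radius $\rho(\Gamma)$ is less than one, the whole multisplitting is stable.*

**Proof.** Let $Z$ be the union of the sets used for the blocks. Consider a finite solution of (3.1) that starts from zero and has inputs bounded by one. Its block $\alpha$ solves the recursion for that block, with $r_\alpha^t$ replaced by
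$$r_\alpha^t-\sum_{\nu\ne\alpha}\bigl((B_t)_{\alpha\nu}(u_\nu^t+s_\nu^t)-(C_t)_{\alpha\nu}u_\nu^t\bigr).$$
Let $R_\alpha$ be the maximum of $1$ and the norms of these vectors. Then $R\le\mathbf1+\Gamma R$, so $R\le(I-\Gamma)^{-1}\mathbf1$. Finally, $\|u_\alpha^t\|\le\beta_\alpha R_\alpha$. $\square$

If $A$ and all $B_t$ are block upper triangular, then $\rho(\Gamma)=0$, however strong the coupling. Blocks of size one give the $H$-compatible case of [4], with sweeps of any length.

**Corollary 4.3.** *Assume* (A). *If $A$ is an $H_+$-matrix and $\langle A\rangle=\langle B_t\rangle-|C_t|$ for all $t$, then the multisplitting is stable with $Z=\emptyset$.*

**Proof.** In the scalar recursion for index $j$, the value $u+s$ is either $u$ or $(c_{jj}u+r)/b_{jj}$. Since $b_{jj}-|c_{jj}|=a_{jj}$, we may take $\beta_j=1/a_{jj}$. Then $\Gamma_{jl}=|a_{jl}|/a_{ll}$ for $j\ne l$, and $\rho(\Gamma)<1$ because $A$ is an $H_+$-matrix. $\square$

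Some uniformity is needed here, and also in [4, Theorem 4.2], where none is stated. Take $n=m=1$, $A=E_k=1$, $\phi=-\infty$ and $B_k=2^{k+1}$. These splittings are $H$-compatible, but the error factors $1-2^{-k-1}$ have a positive infinite product.

**Proposition 4.4.** *Let a stable multisplitting satisfy* (A). *There is $\varepsilon>0$ such that both properties persist when $A$ and each $B_t$ are changed by at most $\varepsilon$ in norm.*

**Proof.** A small closed neighbourhood of $\mathcal B$ consists of $P$-matrices, so (A) persists. Take a finite solution of the perturbed recursion that starts from zero and has inputs bounded by one. Put $R=\max_t\|u^t\|$. By (3.2), $\|s^t\|=O(1+R)$. The same sequence therefore solves the original recursion with $r^t$ changed by $O(\varepsilon(1+R))$. Thus $R\le\beta+O(\varepsilon(1+R))$, which bounds $R$ when $\varepsilon$ is small. $\square$

## 5. A necessary and sufficient condition

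Let $\mathcal M$ be a finite set of pairs $(B,E)$, where $B$ is a $P$-matrix and $0\le E\le I$ is diagonal. Assume that every index has positive weight in some pair.

A *move* is a triple $\pi=(B,E,J)$ with $(B,E)\in\mathcal M$ and $J\subseteq[n]$. It denotes the step of Algorithm 1 with local matrix $B_{JJ}\oplus I$ and weight $E\Pi_J$, so the subproblem is restricted to $J$. Its set of updated indices and its error matrix in the absence of obstacles are
$$U_\pi=\{j\in J:E_{jj}>0\},\qquad T_\pi=I-EB^{[J]}A.$$
A *free multisplitting* is any sequence of moves divided into sweeps, of any lengths, each of which updates every index.

**Theorem 5.1.** *For any real $n\times n$ matrix $A$ and any such family $\mathcal M$, the following are equivalent.*

(a) *Problem* (1.1) *is uniquely solvable for all $F,\phi$, and* (3.9) *holds with common constants for all free multisplittings, data, initial vectors and errors.*

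(b) *The vectors generated by*
$$u^0=0,\qquad u^{t+1}=T_{\pi_t}u^t+v^t,\qquad v^t\in\mathbb R^{U_{\pi_t}},\quad\|v^t\|\le1, \tag{5.1}$$
*with arbitrary moves $\pi_t$, form a bounded set.*

(c) *If a sequence of moves updates only indices in a set $K$, and updates each of them infinitely often, then $T_{\pi_t}\cdots T_{\pi_0}u\to0$ for every $u\in\mathbb R^K$.*

(d) *The smallest set $X\subseteq\mathbb Z^n$ with the following two properties is finite. It contains $0$. If $u\in X$, $u'\in\mathbb Z^n$, and for some move $\pi$ the vector $u'-T_\pi u$ lies in $\mathbb R^{U_\pi}$ and has norm at most $2$, then $u'\in X$.*

**Proof.** The matrix $EB^{[J]}$ maps $\mathbb R^n$ onto $\mathbb R^{U_\pi}$, and there are finitely many moves. Hence (b) is unchanged if the inputs are instead written as $v^t=EB^{[J]}r^t$ with $\|r^t\|\le1$.

(b)$\Rightarrow$(a). Restricting a move to a further subset gives another move. So all free multisplittings are stable with $Z=\emptyset$ and a common $\beta$. They satisfy (A) with common $\mathcal B$ and $\delta$. Apply Theorem 3.6.

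(a)$\Rightarrow$(b). Take $\phi=-\infty$, $F=0$, $x^0=0$ and $f^t=r^t$. Every finite sequence of moves is the beginning of a sweep, so (3.9) gives the bound.

For the next two implications we use a simple observation. If the recursion in (5.1) starts from $u^0\ne0$, then $u^t-u^0$ satisfies the same recursion with inputs $v^t+(T_{\pi_t}-I)u^0\in\mathbb R^{U_{\pi_t}}$. A bound for solutions starting from zero therefore gives the bound $O(1+\|u^0\|)$ in general.

(b)$\Rightarrow$(c). Let $u^{t+1}=T_{\pi_t}u^t$ with $u^0\in\mathbb R^K$. This sequence is bounded and stays in $\mathbb R^K$. Cut the moves into pieces that each update all of $K$, and let $\mu_t$ be the number of the piece containing $t$. For $j\in K$, let $\lambda_j^t$ start at zero and increase by one at the first update of $j$ in each piece. Define $\tilde u^t\in\mathbb R^K$ by $\tilde u_j^t=\lambda_j^tu_j^t$.

Both $\tilde u^t-\mu_tu^t$ and $\tilde u^{t+1}-\mu_tu^{t+1}$ are bounded. Thus $\tilde u^{t+1}-T_{\pi_t}\tilde u^t$ is bounded, and it is supported on $U_{\pi_t}$. By (b), $\tilde u^t$ is bounded. Since $\mu_t\to\infty$, we get $u^t\to0$.

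(c)$\Rightarrow$(b). We use a theorem of Berger and Wang [17]: if all infinite left products from a bounded set of matrices tend to zero, then its joint spectral radius is less than one. The products then decay at a uniform geometric rate.

We prove by induction on $|K|$ that the solutions of (5.1) which update only indices in $K$ are uniformly bounded. The case $K=\emptyset$ is trivial. For $K\ne\emptyset$, cut the moves into shortest pieces that update all of $K$, and a remainder. The remainder updates a proper subset of $K$, and so does each piece with its last move removed. By induction and the observation, the iterates within a piece or the remainder are $O(1+\|u\|)$, where $u$ is its initial vector.

Consequently each piece acts on $\mathbb R^K$ as $u\mapsto Tu+O(1)$, and the matrices $T$ of all possible pieces form a bounded set. By (c), all their infinite products tend to zero on $\mathbb R^K$. They therefore decay geometrically, and summing the geometric series gives the bound.

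(b)$\Leftrightarrow$(d). Every point of $X$ is reached from zero with inputs of norm at most $2$. So (b) makes $X$ bounded, hence finite. Conversely, let $u\in X$. The entries of $T_\pi u$ outside $U_\pi$ are integers, and every interval $[a-1,a+1]$ lies between two integers within distance $2$ of $a$. Hence $T_\pi u+v\in\operatorname{conv}X$ for every $v\in\mathbb R^{U_\pi}$ with $\|v\|\le1$. By convexity, $\operatorname{conv}X$ is invariant under (5.1). If $X$ is finite, this proves (b). $\square$

For rational data, $X$ can be generated in exact arithmetic, and the computation stops precisely when the conditions hold. This is a lattice analogue of the iterative construction of invariant sets in [13]. We do not bound the size of $X$.

The symmetric case, whose convergence theory is classical [1, 6], is also stable. It can therefore be used in Theorem 4.2 and Proposition 4.4.

**Corollary 5.2.** *Let $A$ be symmetric positive definite. Suppose that each $(B,E)\in\mathcal M$ has $E=\alpha\Pi_V$ for some $V\subseteq[n]$ and $0<\alpha\le1$, that $b_{jl}=0$ for $j\in V$ and $l\notin V$, and that $(B+B^T-\alpha A)_{VV}$ is positive definite. Then the conditions of Theorem 5.1 hold.*

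**Proof.** A move has the form $T_\pi u=u+\alpha d$, where $d\in\mathbb R^{U_\pi}$ and $Bd+Au$ vanishes on $U_\pi$. It reduces $u^TAu$ by $\alpha d^T(B+B^T-\alpha A)d$, which is positive unless $T_\pi u=u$.

By [18], if each of finitely many matrices strictly reduces a common norm on every vector that it does not fix, then all their infinite left products converge. In (c), the limit $u\in\mathbb R^K$ is fixed by every move used infinitely often. Thus $A_{KK}u_K=0$, and $u=0$. $\square$

This includes the exact Schwarz step on $V$, which has $B=A_{VV}\oplus I$ and $E=\Pi_V$.

**Example 5.3.** Let
$$A=\begin{pmatrix}1&1&3&0\\1&2&2&1\\3&2&11&0\\0&0&0&1\end{pmatrix}.$$
The leading $3\times3$ block is positive definite, and its comparison matrix has determinant $-23$. So $A$ is neither symmetric nor an $H_+$-matrix.

Let every sweep consist of five steps: the Schwarz step on $\{1,2\}$, the step with $B=\frac13I$ and $E=\Pi_{\{4\}}$, and the Schwarz steps on $\{4\}$, $\{2\}$ and $\{3\}$. The first diagonal block is stable with $Z=\emptyset$ by Corollary 5.2. The second is stable with $Z=\{4\}$, because the third step resets $u_4$ to an input. By Theorem 4.2, estimate (3.9) holds. By Proposition 4.4, it also holds for all sufficiently close, possibly dense, matrices $A$ and $B_t$.

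Nevertheless, the sweep need not be nonexpansive in any norm. Take $F=0$, $\phi_2=0$ and $\phi_j=-\infty$ otherwise. Starting from $(0,0,-1,-2)^T$, the first step gives $x_1=2$ and $x_2=1$, and the obstacle is strictly active in the fourth step. Near this starting point the sweep is linear and depends only on $x_3,x_4$, with
$$x_3\mapsto\tfrac{12}{11}x_3-\tfrac3{11}x_4,\qquad x_4\mapsto0.$$
Its Jacobian there has the eigenvalue $12/11>1$.

**Remark 5.4.** Stability does not require all products of the $T_\pi$ to converge. Take
$$A=B=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}$$
with the two weights $\Pi_{\{1\}}$ and $\Pi_{\{2\}}$. Each nontrivial move replaces one component by zero or by half the other, so (5.1) gives $\|u^t\|\le2$ and Theorem 5.1 applies. However, alternating the moves $u_1\leftarrow0$ and $u_1\leftarrow u_2/2$ produces a cycle whenever $u_2\ne0$. Hence no function decreases strictly under every move that changes $u$.
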